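\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{On a conjecture of Lamkin and Tkocz: A quantitative log-convexity inequality for moments of sample means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p>1$, and let $b_n$ be the $p$th moment, assumed finite, of the mean of $n$ i.i.d.\ nonnegative random variables. The log-convexity of $\{b_n\}$ was conjectured by Lamkin and Tkocz and proved in 2026. We prove the stronger inequality
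\[
b_{n-1}b_{n+1}-b_n^2\geq\frac{\{n^2/(n^2-1)\}^{p-1}-1}{\{n/(n-1)\}^{p-1}-1}\,b_n(b_{n-1}-b_n)
\]
for every $p>1$ when $n$ exceeds an absolute constant, and for every $n\geq2$ when $p\leq2$ or $p\geq7n^2$. The constant is optimal, even among Bernoulli laws. On the remaining bounded set of pairs $(n,p)$, we prove the inequality up to an absolute factor. For infinitely divisible summands, it follows that $\log b_n$ is a convex function of $\log n$.

\medskip\noindent
\emph{Keywords:} Bernoulli distribution, infinite divisibility, log-convexity, moments of averages, optimal constant

\noindent\emph{2020 MSC:} Primary: 60E15; Secondary: 26D15, 60E07
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $p>1$, let $X_1,X_2,\ldots$ be i.i.d.\ nonnegative random variables with $0<\EE(X_1^p)<\infty$, and write $b_n$ for the $p$th moment of $(X_1+\cdots+X_n)/n$. By Jensen's inequality, $b_n\leq b_{n-1}$, with equality only when $X_1$ is almost surely constant.

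\citet{LamkinTkocz2022} conjectured that $b_n^2\leq b_{n-1}b_{n+1}$ for all $n\geq2$, and they verified this for integer $p$ and $n\geq p^2$. \citet{JiaoLi2026} treated Gamma laws, as well as Poisson laws for integer $p$. \citet{Ouimet2026} settled the Bernoulli case, with strict inequality when the law is nondegenerate. The whole conjecture was then proved by \citet{GMR2026}, through a convex-order comparison of products of block averages.

These results give the sign of $b_{n-1}b_{n+1}-b_n^2$. The present paper is about its size. We look for the largest constant $\delta$, depending only on $n$ and $p$, such that
\begin{equation}\label{eq:question}
b_{n-1}b_{n+1}-b_n^2\geq\delta\,b_n(b_{n-1}-b_n)
\end{equation}
for every law of $X_1$. Log-convexity is the case $\delta=0$. We find this constant exactly for all pairs $(n,p)$ outside a bounded set, and up to an absolute factor on that set. It is asymptotic to $1/n$ for fixed $p$, and Bernoulli laws with vanishing parameter show that it is optimal.

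The proof depends on the size of $p$. For $p\leq2$ we use Laplace transforms, as \citet{LamkinTkocz2022} did for $p<1$. For $p\geq7n^2$, and on the exceptional set, we build on the averaging identity of \citet{GMR2026}. The main work lies between these ranges. There we condition on a pooled sample, as \citet{Ouimet2026} does, but of size $n+1$ instead of $2n$. When $p$ is at least of order $n$, we first apply the Cauchy--Schwarz inequality with suitable weights. This step is in the spirit of the flag algebra method of \citet{Razborov2007}.

Section~\ref{sec:definitions} introduces the notation and some equivalent forms of \eqref{eq:question}. Section~\ref{sec:results} states the theorem, a corollary and four lemmas, all of which are proved in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:definitions}

The assumptions of Section~\ref{sec:intro} are in force throughout, and $n\geq2$ is an integer. We write
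\[
q=p-1,\qquad N=n+1,\qquad m=p/n,\qquad \xi=1-n^{-2},\qquad S_k=X_1+\cdots+X_k.
\]
The sequence $G_k=k^qb_k=k^{-1}\EE(S_k^p)=\EE(X_1S_k^q)$ is nondecreasing. Put
\[
\sigma=\frac{G_{n-1}}{G_n},\qquad \rho=\frac{G_{n-1}G_{n+1}}{G_n^2},\qquad \tau_k=\frac{1-b_{k+1}/b_k}{1-\{k/(k+1)\}^q}\in[0,1].
\]
When $X_1$ is constant, $\sigma$ and $\rho$ equal $\sigma_0=(1-1/n)^q$ and $\rho_0=\xi^q$. Let
\[
\alpha_0=\frac{\sigma_0}{\rho_0}=\Big(\frac nN\Big)^q,\qquad \kappa=\frac{1-\rho_0}{1-\sigma_0}\in(0,1),\qquad \delta_{n,p}=\frac{\rho_0^{-1}-1}{\sigma_0^{-1}-1}.
\]
We have $\sigma/\sigma_0=b_{n-1}/b_n$ and $\rho/\rho_0=b_{n-1}b_{n+1}/b_n^2$. Hence \eqref{eq:question} with $\delta=c\,\delta_{n,p}$ reads
\begin{equation}\label{eq:form.c}
\rho-\rho_0\geq c\,\kappa(\sigma-\sigma_0).
\end{equation}
For $c=1$, this is equivalent to $1-\rho\leq\kappa(1-\sigma)$, and also to $\tau_n\leq\tau_{n-1}$.

Let $\Delta=\{x\in[0,1]^N:\sum_ix_i=1\}$. Sums over $i\neq j$ run over ordered pairs. For $x\in\Delta$, define
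\[
\alpha=\frac1n\sum_i(1-x_i)^p\in[\alpha_0,1],\qquad \beta=\frac1{n(n-1)}\sum_{i\neq j}(1-x_i-x_j)^p.
\]
We write $\EE_*$ for expectation when $x=(X_1,\ldots,X_N)/S_N$ and $\PP$ is reweighted by $S_N^p/\EE(S_N^p)$. By symmetry, $\bar\alpha=\EE_*\alpha=G_n/G_{n+1}$ and $\bar\beta=\EE_*\beta=G_{n-1}/G_{n+1}$. So \eqref{eq:form.c} with $c=1$ is also equivalent to each of
\begin{equation}\label{eq:form.alpha}
\bar\beta\geq\frac{(1-\kappa)\bar\alpha^2}{1-\kappa\bar\alpha},\qquad\qquad \frac1\rho\leq1+(\rho_0^{-1}-1)\frac{1-\bar\alpha}{1-\alpha_0}.
\end{equation}

For $K\geq1$, a \emph{$K$-weight} is a convex, nonincreasing, $K$-Lipschitz function $F:[0,\infty)\to[0,1]$ with $F(0)=1$, $F(1)\geq1/K$ and $F(K)=0$. Given such a function, set
\[
\pi_{j|i}=\frac{F\{nx_j/(1-x_i)\}}{\sum_{l\neq i}F\{nx_l/(1-x_i)\}},\qquad
\Psi_F(x)=\frac nN\sum_{\substack{i\neq j\\x_i+x_j<1}}\left\{\frac{(1-x_i)(1-x_j)}{1-x_i-x_j}\right\}^p\pi_{j|i}\,\pi_{i|j}.
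\]
By convexity, the denominator of $\pi_{j|i}$ is at least $n/K$.

Finally, Chebyshev's association inequality states that two nonincreasing functions of a real random variable are nonnegatively correlated.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. Let $p>1$ and $n\geq2$, and let $X_1,X_2,\ldots$ be i.i.d.\ and nonnegative with $0<\EE(X_1^p)<\infty$.
\begin{enumerate}
\item[(i)] If $n\geq n_0$, or $p\leq2$, or $p\geq7n^2$, then
\begin{equation}\label{eq:main}
b_{n-1}b_{n+1}-b_n^2\geq\delta_{n,p}\,b_n(b_{n-1}-b_n),\qquad \delta_{n,p}=\frac{\{n^2/(n^2-1)\}^{p-1}-1}{\{n/(n-1)\}^{p-1}-1}.
\end{equation}
\item[(ii)] For the remaining pairs $(n,p)$, the same inequality holds with $\delta_{n,p}$ replaced by $\delta_{n,p}/\{n(n+1)\}$, which is at least $\delta_{n,p}/n_0^2$.
\item[(iii)] For no pair $(n,p)$ does \eqref{eq:main} hold for all Bernoulli laws with a larger constant.
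\end{enumerate}
\end{theorem}

In particular, log-convexity is strict for every nonconstant law. We have not computed $n_0$, and we do not know whether the loss in (ii) can be removed.

\begin{corollary}\label{cor:shape}
Keep the assumptions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $X_1$ is infinitely divisible, then $\log b_k$ is a convex function of $\log k$ on all integers $k\geq1$.
\item[(b)] If $p\leq2$ or $n\geq\max\{n_0,2p\}$, then $b_{n-1}^{-1/q}+b_{n+1}^{-1/q}\leq2b_n^{-1/q}$. The exponent $1/q$ cannot be increased.
\end{enumerate}
\end{corollary}

Both conclusions are stronger than log-convexity, and part (a) covers the Gamma and Poisson laws for every real $p>1$. The theorem rests on four lemmas, one for each range of $p$.

\begin{lemma}\label{lem:laplace}
If $1<p\leq2$, then $(G_{k+1}-G_k)/\{(k+1)^q-k^q\}$ is nondecreasing in $k\geq1$.
\end{lemma}

\begin{lemma}\label{lem:small}
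Let $p\geq2$ and $x\in\Delta$. Then $(n-1)\beta\geq n\alpha^2-\alpha$. Moreover, there is an absolute constant $m_0\in(0,1)$ such that, if $p\leq m_0n$, then
\begin{equation}\label{eq:small}
\beta\geq\frac{(1-\kappa)\alpha^2}{1-\kappa\alpha}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:middle}
There are absolute constants $n_0\geq K\geq1$ such that, if $n\geq n_0$ and $m_0n\leq p\leq7n^2$, then some $K$-weight $F$ satisfies
\begin{equation}\label{eq:middle}
\Psi_F(x)\leq\xi^{-1}+(\xi^{-p}-\xi^{-1})\frac{1-\alpha}{1-\alpha_0},\qquad x\in\Delta.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:large}
Let $p\geq2$, and let $a$ have the law of $X_n/S_n$ when $\PP$ is reweighted by $S_n^p/\EE(S_n^p)$. Put $\omega(t)=1-(1-t)^q(1+qt)$ and $\lambda(s)=\omega(s/n)/\omega(1/n)$. Then $\lambda(s)\geq s^2$ on $[0,1]$, $\xi\rho\geq\EE[(1-a/n)^p]$, and
\begin{equation}\label{eq:large}
\rho-\rho_0\geq\frac nN\{\lambda(1/n)+\EE\lambda(a)\}(\sigma-\sigma_0).
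\end{equation}
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:laplace}}

For $p=2$, the ratio equals $(\EE X_1)^2$. Let $p<2$, so that $s^q=c_q\int_0^\infty(1-e^{-ts})t^{-p}\,dt$ for some $c_q>0$. The function $\psi(t)=-\log\EE(e^{-tX_1})$ is concave and strictly increasing, with $\psi(0)=0$. Since $G_k=\EE(X_1S_k^q)$,
\[
G_{k+1}-G_k=c_q\int_0^\infty e^{-k\psi(t)}(1-e^{-\psi(t)})\,t^{-p}\psi'(t)\,dt
=c_q\int_0^\infty e^{-ks}(1-e^{-s})s^{-p}\,r(s)\,ds.
\]
Here $r(s)=\{s/\psi^{-1}(s)\}^p$ on the range of $\psi$, and $r=0$ beyond it. By concavity, $r$ is nonincreasing. With $r\equiv1$, the last expression equals $(k+1)^q-k^q$. The ratio in the lemma is therefore the mean of $r$ under the density proportional to $e^{-ks}(1-e^{-s})s^{-p}$. Raising $k$ by one reweights this density by the decreasing function $e^{-s}$, so Chebyshev's inequality gives the claim.

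\subsection{Proof of Lemma~\ref{lem:small}}

Put
\[
V=n\alpha-n^2\alpha^2+n(n-1)\beta,\qquad Q(\alpha)=n\alpha(1-\alpha)\frac{1-n\kappa\alpha}{1-\kappa\alpha}.
\]
The two assertions are $V\geq0$ and $V\geq Q(\alpha)$. The second is an equality at the uniform vector, where $\alpha=\alpha_0$.

Let $w(s)=(1-s)^q$ and $\bar w(s)=\int_0^1w(us)\,du\geq w(s)$. With $z_i=1-x_i$, we have
\[
V=\sum_iz_i^p(1-z_i^p)-\sum_{i\neq j}\{z_i^pz_j^p-(z_iz_j-x_ix_j)^p\}.
\]
Also $z_i^p(1-z_i^p)=p\,x_iw(x_i)\bar w(x_i)\sum_{j\neq i}x_j$. Hence $V=p\sum_{i\neq j}x_ix_jf(x_i,x_j)$, where
\[
f(s,t)=\frac{w(s)\bar w(s)+w(t)\bar w(t)}2-\int_0^1\{(1-s)(1-t)-ust\}^q\,du.
\]
The integral is at most $w(s)w(t)$, so
\begin{equation}\label{eq:f.positive}
2f(s,t)\geq\{w(s)-w(t)\}^2+w(s)\{\bar w(s)-w(s)\}+w(t)\{\bar w(t)-w(t)\}\geq0.
\end{equation}
This proves $V\geq0$.

From now on $m$ is small. On $[0,1/(4p)]^2$, the second derivatives of $f$ are bounded by $C_1p^2$, with $C_1$ absolute. Fix $\varepsilon=\min\{1/4,1/(80C_1)\}$. We have $f(0,0)=0$ and $\partial_sf(0,0)=q/4$. So, for small $m$, the values $f_0=f(1/N,1/N)$ and $f_1=\partial_sf(1/N,1/N)$ satisfy $f_0=O(m)$ and $p/10\leq f_1\leq p$.

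There is also an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:f.lower}
f(s,t)\geq c_1\quad\text{if } t\leq s,\ \ s+t\leq1,\ \ ps\geq\varepsilon,\ \ pt\leq72.
\end{equation}
Indeed, $t\leq1/2$ gives $w(t)\geq e^{-144}$. If $pt\leq\varepsilon/2$, then $w(t)-w(s)\geq w(t)(1-e^{-\varepsilon/4})$. Otherwise $\bar w(t)-w(t)\geq\{w(t/2)-w(t)\}/2\geq w(t)(1-e^{-\varepsilon/8})/2$. In both cases \eqref{eq:f.positive} gives \eqref{eq:f.lower}.

Let $T=\{i:px_i\leq\varepsilon\}$ and $\mu=\sum_{i\notin T}x_i$. Since $V\geq0$, we may assume $Q(\alpha)>0$, so that $n\kappa\alpha<1$.

\medskip\noindent\emph{Case 1: $\mu\leq1/2$.}
Put $d_i=x_i-1/N$ and $W=\sum_{i\in T}d_i^2$. If $m\leq\varepsilon$, then $-\mu\leq\sum_{i\in T}d_i\leq0$. For $i,j\in T$, Taylor's formula gives
\[
f(x_i,x_j)\geq f_0+f_1(d_i+d_j)-C_1p^2(d_i^2+d_j^2).
\]
The identity $x_i^2=d_i^2+(x_i+d_i)/N$ gives $\sum_{i\neq j\in T}x_ix_j\geq n/N-2\mu-W$. Moreover,
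\[
\sum_{i\in T}x_i(1-\mu-x_i)d_i=\frac{1-\mu-1/N}N\sum_{i\in T}d_i+\sum_{i\in T}\Big(1-\mu-x_i-\frac1N\Big)d_i^2\geq\frac W4-\frac\mu N.
\]
Using \eqref{eq:f.lower} for the pairs with exactly one index in $T$, we obtain
\[
\frac Vp\geq\frac nNf_0+\Big(\frac{f_1}2-2C_1\varepsilon p-f_0\Big)W+\Big(c_1-2f_0-\frac{2f_1}N\Big)\mu\geq\frac nNf_0
\]
for small $m$. The right-hand side is the value of $V/p$ at the uniform vector, so $V\geq Q(\alpha_0)$. On $[1/2,1]$, which contains $\alpha_0$, both $\alpha(1-\alpha)$ and $(1-n\kappa\alpha)/(1-\kappa\alpha)$ are nonincreasing. As $Q(\alpha)>0$, it follows that $Q(\alpha_0)\geq Q(\alpha)$.

\medskip\noindent\emph{Case 2: $\mu>1/2$.}
Put $E=\sum_ix_iz_i\leq1$ and $k=n(1-\alpha)=\sum_iz_i(1-z_i^q)\leq qE$. Concavity of $t\mapsto1-(1-t)^q$ gives $n\kappa\geq1$. Together with $\kappa\alpha<1/2$, this yields $Q(\alpha)\leq2k^2/n\leq2mpE$. It therefore suffices to prove $V\geq c_1pE/24$.

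Suppose that $p\leq72$. Then \eqref{eq:f.lower} gives $V\geq c_1p\sum_{i\notin T}x_iz_i$. This is at least $c_1pE/3$, because
\[
\sum_{i\in T}x_iz_i\leq1-\mu\leq2\mu(1-\mu)\leq2\sum_{i\notin T}x_iz_i.
\]

Suppose that $p>72$. Taylor's formula gives
\[
1-\sigma_0\leq\frac qn\Big\{1-\frac{(q-1)(1-m)}{2n}\Big\},\qquad 1-\rho_0\geq\frac q{n^2}\Big(1-\frac{q-1}{2n^2}\Big).
\]
So $n-1/\kappa\geq(q-1)/3$ for small $m$. Since $n\kappa\alpha<1$, we have $k>n-1/\kappa$, and hence $\sum_i(1-z_i^p)=k+1>p/3$. Each term of this sum is at most $\min\{px_i,1\}$, and fewer than $p/6$ coordinates exceed $6/p$. The coordinates not exceeding $6/p$ thus have total at least $1/6$, and at least $1/12$ after any one of them is removed. Now \eqref{eq:f.lower} gives $V\geq c_1p\mu/12\geq c_1pE/24$.

\subsection{Proof of Lemma~\ref{lem:middle}}

We take $n$ large, so that $p\geq2$. Implied constants may depend on $K$, which is fixed in Step 4, but not on $n$, $p$ or $x$.

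\medskip\noindent\emph{Step 1: Notation.}
Put $y_i=Nx_i$ and $d_i=|y_i-1|$. We write $\av{\cdot}$ and $\Var$ for the mean and variance over the index $i$, so that $\av y=1$. Let
\[
D=\av{\min\{d^2,d\}},\qquad H=\sum_i\min\{y_i,1\},\qquad \gamma=\xi^{-p}-1,\qquad h=1-(1-1/N)^p,
\]
\[
\phi(y)=\frac{1-(1-y/N)^p}h,\qquad g(t)=\frac{(1-t/n^2)^{-p}-1}\gamma.
\]
Then $m/n\leq\gamma=O(m/n)$ and $h\geq1-2^{-m_0}$. The function $g$ is increasing and convex, with $g(0)=0$ and $g(1)=1$. On any fixed bounded interval its first three derivatives are $O(1)$, and $g''=O(m/n)$.

The function $\phi$ is increasing and concave, $\phi(0)=0$, $\phi(1)=1$, and $\phi(y)/y$ is convex. With $\ell=1-\phi'(1)\in[0,1]$, it follows that
\begin{equation}\label{eq:phi}
\phi(y)\geq\min\{y,1\},\qquad\phi(y)\geq y+\ell y(1-y),\qquad0\leq1-\av\phi\leq D.
\end{equation}
For the last bound, the first two show that $1+\phi'(1)(y-1)-\phi(y)$ is at most $|y-1|$ and at most $(y-1)^2$. Consequently,
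\begin{equation}\label{eq:theta}
\vartheta:=\frac{1-\alpha}{1-\alpha_0}=\frac{hN\av\phi-1}{hN-1}\geq\av\phi-O(D/n).
\end{equation}

Given a $K$-weight $F$, put $F_i=F(y_i)$, $R=\sum_iF_i\geq N/K$, $\nu_i=F_i/R$ and
\[
\chi=N\sum_i(\nu_i-1/N)^2=\frac{\Var F}{\av F^2}=O(D).
\]
Only indices in $J=\{i:y_i\leq2K\}$ contribute to $\Psi_F$, and sums over pairs are restricted to $J$ below. With $\tilde y_i=ny_i/(N-y_i)$,
\begin{equation}\label{eq:Psi}
\Psi_F=\frac nN\sum_{i\neq j}\pi_{j|i}\pi_{i|j}\{1+\gamma\,g(\tilde y_i\tilde y_j)\}.
\end{equation}

\medskip\noindent\emph{Step 2: The sum $\Sigma=\sum_{i\neq j}\pi_{j|i}\pi_{i|j}$.}
Let $Z=N^{-1}\sum_{i\in J}y_i$. For $i\in J$, the numerator of $\pi_{j|i}$ is $F(s_iy_j)$, where $s_i=n/(N-y_i)=1+O(d_i/n)$. The Lipschitz property gives, for distinct $i,j\in J$,
\begin{equation}\label{eq:e}
e_{ij}:=\pi_{j|i}-\frac{\nu_j}{1-\nu_i}=O\Big(\frac{d_i(y_j+Z)}{n^2}\Big),\qquad\sum_{j\in J\setminus\{i\}}e_{ij}=0.
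\end{equation}
Expand
\[
\Sigma=\sum_{i\neq j}\frac{\nu_i\nu_j}{(1-\nu_i)(1-\nu_j)}+2\sum_{i\neq j}\frac{\nu_ie_{ij}}{1-\nu_j}+\sum_{i\neq j}e_{ij}e_{ji}.
\]
By the arithmetic--geometric mean inequality, the first sum is at most $\sum_i\nu_i/(1-\nu_i)$. In the second sum, \eqref{eq:e} allows us to subtract the constant $\{1-F(t)/R\}^{-1}$ from $(1-\nu_j)^{-1}$, which leaves $O(|y_j-t|/n)$. Take $t=1$ and use $(\sum_{i\in J}d_i)^2=O(n^2D)$, or take $t=0$. This shows that the second sum is $O(\min\{D,Z\}/n^2)$. The same bound for the third sum follows directly from \eqref{eq:e}.

Let $I\supseteq J$ be a set of $l\in\{n,N\}$ indices. Expanding $\nu/(1-\nu)$ about $1/l$, we conclude that
\begin{equation}\label{eq:Sigma}
\Sigma\leq\frac l{l-1}+\{1+O(1/n)\}\sum_{i\in I}(\nu_i-1/l)^2+O\Big(\frac{\min\{D,Z\}}{n^2}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: Expansion of $\Psi_F$.}
We have $\sum_i\nu_i(y_i-1)=\av{\{F(y)-F(1)\}(y-1)}/\av F=O(D)$. Suppose that $\Phi(1,1)=0$ and that the derivatives of $\Phi$ of order at most two are bounded by $B$ on $[0,2K]^2$. Taylor's formula then gives
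\begin{equation}\label{eq:Phi}
\sum_{i,j}\nu_i\nu_j\Phi(y_i,y_j)=O(BD),\qquad\sum_i\nu_i\Phi(y_i,y_i)=O(BD).
\end{equation}
Also $\nu_i=1/N+O\{(d_i+\sqrt D)/n\}$, so \eqref{eq:e} yields
\[
\pi_{j|i}\pi_{i|j}=(N/n)^2\nu_i\nu_j+O\{(d_i+d_j+\sqrt D)/n^3\}.
\]
We claim that
\begin{equation}\label{eq:g.sum}
\frac nN\sum_{i\neq j}\pi_{j|i}\pi_{i|j}\{g(\tilde y_i\tilde y_j)-1\}=\sum_{i,j}\nu_i\nu_j\{g(y_iy_j)-1\}+O(D/n).
\end{equation}
To see this, make four changes to the left-hand side, each of which costs $O(D/n)$.
\begin{itemize}
\item Replace $\pi_{j|i}\pi_{i|j}$ by $(N/n)^2\nu_i\nu_j$, using $g(\tilde y_i\tilde y_j)-1=O(d_i+d_j)$.
\item Add the diagonal terms, using the estimate for $\nu_i$ and the second part of \eqref{eq:Phi}.
\item Drop the remaining factor $N/n$, using the first part of \eqref{eq:Phi}.
\item Replace $\tilde y$ by $y$, using the first part of \eqref{eq:Phi} with $B=O(1/n)$.
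\end{itemize}
By \eqref{eq:Sigma} with $l=N$, we have $(n/N)\Sigma\leq1+\chi/n+O(D/n^2)$. Insert this and \eqref{eq:g.sum} in \eqref{eq:Psi}, and use $\gamma\geq m/n\geq m_0/n$. We obtain
\begin{equation}\label{eq:expansion}
\frac{\Psi_F-1}\gamma\leq\mathcal C+O(D/n),\qquad\mathcal C:=\frac\chi m+\sum_{i,j}\nu_i\nu_jg(y_iy_j).
\end{equation}

\medskip\noindent\emph{Step 4: Choice of $F$.}
We find absolute constants $K$ and $c>0$, and a $K$-weight $F$ depending only on $m$, such that
\begin{equation}\label{eq:choice}
\mathcal C\leq\av\phi-c\,\frac HN\,D+O(D/n),\qquad1-F(y)\leq(1-c)\,m\,\phi(y)\quad(0\leq y\leq N).
\end{equation}
The function $g_2(y)=g(y^2)$ is convex, and $g_2''\leq2B_1$ on $[0,2]$ for an absolute constant $B_1\geq1$. Put $\varepsilon=1/(16B_1)$ and $M=16/\varepsilon$.

\smallskip
\emph{Suppose that $m\geq M$.} Let $Y=\min\{y,1+\varepsilon\}$ and $F(y)=1-Y/(1+\varepsilon)$. The second part of \eqref{eq:choice} follows from $1-F\leq\min\{y,1\}\leq\phi$. Put
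\[
\mu=\av Y\in[H/N,1],\qquad v=\frac{\Var Y}{1+\varepsilon-\mu}\in[0,\mu].
\]
Then $\chi\leq v/\varepsilon$ and $\sum_i\nu_iy_i=\mu-v$. Since $g_2(Y)-Y$ has the sign of $Y-1$,
\[
\av{(1+\varepsilon-Y)\{g_2(Y)-Y\}}\leq\varepsilon\av{g_2(Y)-Y}\leq\varepsilon\{g_2(\mu)-\mu+B_1\Var Y\}\leq\varepsilon B_1\Var Y.
\]
We also have $2g(y_iy_j)\leq g_2(y_i)+g_2(y_j)$. Therefore
\[
\mathcal C\leq\frac v{\varepsilon m}+\mu-v+\varepsilon B_1v\leq\mu-\frac78v.
\]
Next, $\phi'(1)=m/\{(1+1/n)^p-1\}\leq m/(2^m-1)\leq1/2$, so $\ell\geq1/2$. By \eqref{eq:phi},
\[
\av\phi\geq\av{\phi(Y)}\geq\mu+\ell(1-\mu)(\mu-v)-\ell\varepsilon v.
\]
It follows that
\[
\av\phi-\mathcal C\geq\tfrac12(1-\mu)(\mu-v)+\tfrac34v\geq\tfrac14\{\mu(1-\mu)+v\}.
\]
Finally, $\min\{d^2,d\}\leq y-Y+(Y-1)^2/\varepsilon$ gives $D\leq2(1-\mu+v)/\varepsilon$. Hence $\av\phi-\mathcal C\geq\varepsilon\mu D/8$, which proves the first part of \eqref{eq:choice}.

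\smallskip
\emph{Suppose that $m_0\leq m\leq M$.} Let
\[
\eta(t)=\frac{1-e^{-t}}t=\int_0^1e^{-ut}\,du,\qquad\eta_i=\eta(my_i),\qquad\eta^*=\av{y\eta}.
\]
The function $1/\eta$ is increasing and $1$-Lipschitz. Thus $(\eta_i-\eta_j)^2\leq m\eta_i\eta_j(\eta_i-\eta_j)(y_j-y_i)$. Averaging over $i,j$ and using $\av{y\eta^2}\geq(\eta^*)^2$, we get
\begin{equation}\label{eq:eta}
\frac{\Var\eta}m\leq\av{\eta^2}\eta^*-\av{y\eta^2}\av\eta\leq\eta^*\av{\eta(\eta-\eta^*)}\leq\eta^*(\av\eta-\eta^*).
\end{equation}
The last step is the inequality $\av{(1-\eta)(\eta-\eta^*)}\geq0$. This is Chebyshev's inequality under the probabilities $y_i/N$, applied to the nonincreasing functions $\{1-\eta(my)\}/y$ and $\eta(my)$.

Take $F(y)=\max\{\eta(my)-\varepsilon',0\}/(1-\varepsilon')$, where $0<\varepsilon'\leq\eta(M)/2$ is chosen below. Then $\chi\leq\Var\eta/(\av\eta-\varepsilon')^2$. Since $F(y)/\eta(my)$ is nonincreasing, $\sum_i\nu_iy_i\leq\eta^*/\av\eta$. By \eqref{eq:Phi} with $\Phi(s,t)=g(st)-st$, the double sum in $\mathcal C$ equals $(\sum_i\nu_iy_i)^2+O(D/n)$. Hence \eqref{eq:eta} gives
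\[
\mathcal C\leq\frac{\eta^*}{\av\eta}+C\varepsilon'\eta^*(\av\eta-\eta^*)+O(D/n).
\]
Here and in the next two bounds, the constants $C,c'>0$ depend only on $m_0$ and $M$. We have
\[
\av\eta-\eta^*=\av{\{\eta(m)-\eta\}(y-1)}\leq CD,\qquad\av\eta-\eta(m)\geq c'D,
\]
the latter because $\eta''>0$. Let $\phi_\infty(y)=(1-e^{-my})/(1-e^{-m})$, so that $\eta^*=\eta(m)\av{\phi_\infty}$. For a small enough absolute $\varepsilon'$, we conclude that
\[
\mathcal C\leq\av{\phi_\infty}(1-c'D/2)+O(D/n).
\]
The bounds \eqref{eq:phi} also hold for $\phi_\infty$, by the same proof. In particular, $\av{\phi_\infty}\geq H/N$. From $(N-y)/n\leq e^{-(y-1)/n}$, we get
\[
1-\av\phi\leq\frac{e^m-1}{(1+1/n)^p-1}\,(1-\av{\phi_\infty})=1-\av{\phi_\infty}+O(D/n).
\]
This proves the first part of \eqref{eq:choice}. For the second part, note that
\[
1-F(y)\leq\frac{1-e^{-my}}{1-\varepsilon'},\qquad m\phi(y)\geq\frac nN\,\frac{1-e^{-my}}{\eta(m)}.
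\]
Since $\eta(m)\leq\eta(m_0)<1$, it is enough to require also $\varepsilon'<1-\eta(m_0)$.

In both ranges of $m$, the function $F$ is a $K$-weight for some absolute $K$, which we now fix.

\medskip\noindent\emph{Step 5: Large $H$.}
By \eqref{eq:theta}, \eqref{eq:expansion} and \eqref{eq:choice}, there is an absolute constant $L\geq1$ such that $\Psi_F\leq1+\gamma\vartheta$ whenever $H\geq L$. As $\vartheta\leq1$, this implies \eqref{eq:middle}.

\medskip\noindent\emph{Step 6: Small $H$.}
Suppose that $H<L$. At most $L$ of the $y_i$ are at least $1$, and the others sum to at most $L$. So the largest coordinate, say $x_N$, is at least $1/(2L)$, and $N\notin J$. Put
\[
H'=\sum_{i\leq n}\min\{y_i,1\}<L,\qquad P=\sum_{i\leq n}\phi(y_i)\geq H'.
\]
Then $Z=O(H'/n)$ and $R=n-O(1)$. By \eqref{eq:choice},
\[
\sum_{i\leq n}(\nu_i-1/n)^2\leq R^{-2}\sum_{i\leq n}(1-F_i)^2\leq R^{-2}(1-c)mP.
\]
Also $\gamma\sum_{i\neq j}\pi_{j|i}\pi_{i|j}g(\tilde y_i\tilde y_j)=O(\gamma Z^2)=O(mP/n^3)$. Thus \eqref{eq:Psi} and \eqref{eq:Sigma} with $l=n$ give
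\[
\Psi_F\leq\xi^{-1}+\{1-c+O(1/n)\}\,\frac{mP}{n^2}.
\]
On the other hand, $1-x_N\leq H'$, so $(1-x_N)^p\leq e^{-q/(2L)}H'=O(P/n)$. By the identity in \eqref{eq:theta},
\[
(\xi^{-p}-\xi^{-1})\vartheta\geq\frac q{n^2}\cdot\frac{hP-(1-x_N)^p}{hN}\geq\{1-O(1/n)\}\,\frac{mP}{n^2}.
\]
Hence \eqref{eq:middle} holds once $n$ exceeds an absolute constant.

\subsection{Proof of Lemma~\ref{lem:large}}

We begin with the averaging argument of \citet{GMR2026}. Let $U,U'$ be copies of $S_{n-1}$ and $X,X'$ copies of $X_1$, all independent. Put $r=X'/(X+X')$, with $r=1/2$ if $X+X'=0$. Symmetry in $X,X'$ and Jensen's inequality give
\begin{align*}
\EE(S_{n-1}^p)\EE(S_{n+1}^p)&=\EE\big[r\{U(U'+X+X')\}^p+(1-r)\{U'(U+X+X')\}^p\big]\\
&\geq\EE\big[\{(U+X)(U'+X')-XX'\}^p\big].
\end{align*}
After division by $\{\EE(S_n^p)\}^2$, this reads $\xi\rho\geq\EE[(1-aa')^p]$, where $a'$ is an independent copy of $a$. We have $\EE a=1/n$, so Jensen's inequality in $a'$ gives $\xi\rho\geq\EE[(1-a/n)^p]$.

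For $s,t\in[0,1]$, let $f_s(t)=(1-st)^p$ and
\[
R_s(t)=f_s(t)-f_s(1/n)-f_s'(1/n)(t-1/n)=\int_{1/n}^t(t-u)f_s''(u)\,du.
\]
Since $p\geq2$, the ratio $f_s''/f_1''$ is nondecreasing on $[0,1)$ and at least $s^2$. For $t\neq1/n$, the quotient $R_s(t)/R_1(t)$ is a weighted mean of this ratio. It is smallest at $t=0$. For $t>1/n$ this is clear from the range of integration. For $t<1/n$ it follows from Chebyshev's inequality, because $\max\{u-t,0\}/u$ is nondecreasing in $u$. As $R_s(0)=\omega(s/n)$, we get $\lambda(s)\geq s^2$ and $R_s\geq\lambda(s)R_1$.

Now $\EE[(1-a)^p]=(1-1/n)\sigma$, so $\EE R_1(a)=(1-1/n)(\sigma-\sigma_0)$. Therefore
\[
\xi(\rho-\rho_0)\geq\EE R_a(a')+\EE R_{1/n}(a)\geq\{\EE\lambda(a)+\lambda(1/n)\}(1-1/n)(\sigma-\sigma_0),
\]
which is \eqref{eq:large}.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $m_0$, $K$ and $n_0$ from Lemmas~\ref{lem:small} and~\ref{lem:middle}. We prove (i) in four ranges.

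\medskip\noindent\emph{The range $p\leq2$.}
We have
\[
1-\tau_k=\frac1{b_k}\cdot\frac{G_{k+1}-G_k}{(k+1)^q-k^q}.
\]
Both factors are nonnegative and nondecreasing, the second by Lemma~\ref{lem:laplace}. Hence $\tau_n\leq\tau_{n-1}$.

\medskip\noindent\emph{The range $2\leq p\leq m_0n$.}
The right-hand side of \eqref{eq:small} is convex in $\alpha$. Applying $\EE_*$ and Jensen's inequality gives the first form in \eqref{eq:form.alpha}.

\medskip\noindent\emph{The range $m_0n\leq p\leq7n^2$, $n\geq n_0$.}
Take $F$ from Lemma~\ref{lem:middle}. On $\{S_n>0\}$, let
\[
\Pi=\frac{F(nX_n/S_n)}{\sum_{l\leq n}F(nX_l/S_n)},
\]
and let $\Pi=0$ otherwise. Put $\Gamma=\EE(S_n^p\Pi\mid X_1,\ldots,X_{n-1})$. By symmetry, $\EE(S_n^p)=n\EE(\Gamma)$. Since $F(n)=0$, we have $\Gamma=0$ on $\{S_{n-1}=0\}$. The Cauchy--Schwarz inequality gives
\[
\{\EE(S_n^p)\}^2\leq\EE(S_{n-1}^p)\cdot n^2\,\EE\big(\Gamma^2S_{n-1}^{-p};\,S_{n-1}>0\big).
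\]
Write one factor $\Gamma$ using $X_n$ and the other using $X_N$, and then symmetrize over the $nN$ ordered pairs of indices. This turns $n^2\,\EE(\Gamma^2S_{n-1}^{-p};S_{n-1}>0)$ into $\EE(S_N^p)\,\EE_*\Psi_F$. Thus $1/(\xi\rho)\leq\EE_*\Psi_F$, and \eqref{eq:middle} gives the second form in \eqref{eq:form.alpha}.

\medskip\noindent\emph{The range $p\geq7n^2$.}
The first part of Lemma~\ref{lem:small} and Jensen's inequality give $(n-1)\bar\beta\geq n\bar\alpha^2-\bar\alpha$. Equivalently,
\[
1-\rho\leq\frac{1-\sigma}{1+(n-1)\sigma}.
\]
This proves $1-\rho\leq\kappa(1-\sigma)$ when $1+(n-1)\sigma\geq1/\kappa$. We may therefore assume $\kappa\sigma\leq1-\kappa\leq\rho_0$.

Note that $q\geq6n^2$, that $\lambda$ is nondecreasing, and that $\lambda(s)\geq1-(1+qs/n)e^{-qs/n}$. If $\PP\{a<1/(2n)\}\leq1/4$, then
\[
\lambda(1/n)+\EE\lambda(a)\geq1-7e^{-6}+\tfrac34(1-4e^{-3})>\tfrac32\geq N/n.
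\]
So \eqref{eq:large} gives \eqref{eq:form.c} with $c=1$. Otherwise, Lemma~\ref{lem:large} and $\rho_0\leq e^{-6}$ give
\[
\rho\geq\frac14\Big(1-\frac1{2n^2}\Big)^p\geq\frac{\xi^{p/2}}4\geq\frac{\sqrt{\rho_0}}5\geq2\rho_0\geq\rho_0+\kappa\sigma.
\]
This completes the proof of (i).

\medskip
For (ii), we have $p>2$ and $n<n_0$. Since $\lambda(1/n)\geq n^{-2}$ and $\kappa<1$, inequality \eqref{eq:large} implies \eqref{eq:form.c} with $c=1/(nN)$.

For (iii), let $X_1$ be $\operatorname{Bernoulli}(\theta)$. As $\theta\to0$, we have $b_k/\theta\to k^{-q}$ for every $k$, and hence
\[
\frac{b_{n-1}b_{n+1}-b_n^2}{b_n(b_{n-1}-b_n)}\longrightarrow\delta_{n,p}.
\]

\subsection{Proof of Corollary~\ref{cor:shape}}

For (a), fix integers $1\leq k<l<r$ and let $j\geq n_0$. The variable $X_1$ is distributed as the mean of $j$ i.i.d.\ nonnegative variables. Let $b_i'$ and $\tau_i'$ refer to the law of these variables, so that $b_{ji}'=b_i$. By Theorem~\ref{thm:main}, $\tau_i'\in[0,1]$ is nonincreasing for $i\geq n_0$. Moreover,
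\[
\log(b_i'/b_{i+1}')=q\tau_i'\log(1+1/i)+O(i^{-2}),
\]
with a constant depending only on $p$. Summing over $jk\leq i<jl$ and over $jl\leq i<jr$ gives
\[
\frac{\log(b_k/b_l)}{\log(l/k)}+O(1/j)\geq q\tau_{jl}'\geq\frac{\log(b_l/b_r)}{\log(r/l)}-O(1/j).
\]
Now let $j\to\infty$.

For (b), put $A=1-\sigma_0$ and $B=1-\alpha_0\leq A$. Since $\tau_n\leq\tau_{n-1}$,
\[
\frac{b_{n-1}^{-1/q}+b_{n+1}^{-1/q}}{b_n^{-1/q}}\leq u(\tau_{n-1}),\qquad u(t):=(1-tA)^{1/q}+(1-tB)^{-1/q}.
\]
We have $u(0)=u(1)=2$, so it suffices to show that $u$ is convex on $[0,1]$. This is clear if $q\leq1$. If $q>1$, then
\[
q^2u''(t)\geq(q+1)\Big(\frac B{1-tB}\Big)^2-(q-1)\Big(\frac A{1-tA}\Big)^2,\qquad\frac{B(1-tA)}{A(1-tB)}\geq\frac{B\sigma_0}{A\alpha_0}=1-\kappa.
\]
For $n\geq2p$, we have $\kappa\leq qn^{-2}/(1-e^{-q/n})\leq(1+q/n)/n\leq1/p$. Hence $(1-\kappa)^2\geq(q-1)/(q+1)$ and $u''\geq0$. The Bernoulli limit $b_k/\theta\to k^{-q}$ rules out any larger exponent, because $k^s$ is strictly convex in $k$ for $s>1$.

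\end{document}
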